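# On the sharp Lipschitz constants of the projector over the Birkhoff polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Euclidean projector onto the set of $n\times n$ doubly stochastic matrices is nonexpansive in the Frobenius norm. We determine how much it can magnify errors in individual entries. By estimating the generalized Jacobian of Li, Sun and Toh, we prove that its Lipschitz constant in the entrywise maximum norm is $\frac13(4n)^{2/3}+O(n^{1/3})$. We also find the order of the constant between any two entrywise norms $\ell_p$ and $\ell_q$, and its leading coefficient when $p=q$. In contrast, the cubic mean of the output errors never exceeds three times the largest input error, and no higher mean admits a bound independent of $n$. When one of the two inputs is doubly stochastic, the worst magnification drops to $\Theta(\log n)$. Finally, we construct another retraction onto the polytope whose Lipschitz constant is $O(\log n)$ on the whole space. As a by-product, the worst competitive ratio of electrical routing on simple graphs with $N$ vertices is shown to be asymptotic to $(N^2/6)^{1/3}$.

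**Keywords:** doubly stochastic matrix, generalized Jacobian, Lipschitz constant, electrical flow

**AMS subject classifications:** 90C31, 90C20, 15B51, 05C21

## 1 Introduction

Consider the Birkhoff polytope
$$\mathfrak B_n:=\{X\in\mathbb R^{n\times n}\mid X\mathbf 1=\mathbf 1,\ X^T\mathbf 1=\mathbf 1,\ X\ge0\},$$
and let $\Pi(G)$ be its nearest point to a matrix $G$ in the Frobenius norm. Suppose that each entry of $G$ is known up to an error $\delta$. How accurately are the entries of $\Pi(G)$ then known? More generally, writing $\|\cdot\|_p$ for the entrywise $\ell_p$ norm, we ask for
$$L_n(p,q):=\sup_{G\ne G'}\frac{\|\Pi(G)-\Pi(G')\|_q}{\|G-G'\|_p},\qquad 1\le p,q\le\infty .$$

The entries of a doubly stochastic matrix are usually read one at a time, as matching weights or transition probabilities, and rounding errors in the data are also bounded entry by entry. Nonexpansiveness yields only $L_n(\infty,\infty)\le n$. For the unit simplex, the corresponding constant is at most $2$ in every dimension.

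The differential properties of $\Pi$ have mainly been studied for the design of Newton methods. Han and Sun [7] introduced a computable substitute for the B-subdifferential of a polyhedral projector. Li, Sun and Toh [11] singled out an explicit element of it, the HS-Jacobian, which for $\mathfrak B_n$ depends only on the zero pattern of $\Pi(G)$. The bipartite graph of this pattern was later used to treat singular Newton systems [8, 4]. The geometry of $\mathfrak B_n$ under other norms was examined in [2]. We are not aware of an earlier study of $L_n(p,q)$.

The closest work concerns electrical routing, since the HS-Jacobian is the complement of the transfer current matrix of a graph. For a graph with $N$ vertices and $m$ edges, Lawler and Narayanan [10] bounded the $\ell_1$ operator norm of that matrix by $\sqrt m$ and by a multiple of the mixing time. Kelner and Maymounkov [9] obtained bounds for expanders, and Florescu, Kyng, Probst Gutenberg and Sachdeva [6] proved the bound $O(\Phi^{-1}\log m)$ for conductance $\Phi$. Schild, Rao and Srivastava [12] showed that an average column has $\ell_1$ norm $O(\log^2N)$. For the worst column of an arbitrary simple graph, these results leave a gap between the upper bound $O(N)$ and the lower bound $\Omega(\sqrt N)$ given by parallel paths [3].

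In this paper we close that gap and prove that
$$L_n(\infty,\infty)=\tfrac13(4n)^{2/3}+O(n^{1/3}).$$
The effect is not merely infinitesimal: changing each entry of $G$ by $O(n^{-2/3})$ can move an entry of $\Pi(G)$ from $1$ to $0$. Behind the exponent lies the inequality
$$\Big(\frac1{n^2}\sum_{i,j}|\Pi(G)_{ij}-\Pi(G')_{ij}|^3\Big)^{1/3}\le3\|G-G'\|_\infty ,\tag{1}$$
from which we obtain the order of $L_n(p,q)$ for all $p$ and $q$. Like [9, 6], we examine the flow across the level sets of a potential, and like [6], we use interpolation. Bounding the edges between two layers by the product of their sizes goes back to the analysis of unit capacity flows by Even and Tarjan [5]. The leading coefficients require a separate sharp inequality for bipartite graphs (Lemma 1).

Section 2 treats flow polyhedra of general simple graphs, and Section 3 gives the sharp constants for $\mathfrak B_n$. In Section 4 we show that the loss is logarithmic when the unperturbed matrix is doubly stochastic. Section 5 presents a replacement for $\Pi$ that is stable at all inputs. Some remaining questions are listed in the last section.

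We use the following notation. We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, and $p'$ for the exponent conjugate to $p$. The indicator of a set $S$ is $\mathbf 1_S$, and $\|\cdot\|_{p\to q}$ is the operator norm from $\ell_p$ to $\ell_q$. The sum of the entries of a matrix $M$ over $S$ is $M(S)$. The row and column sums of $M$ are called its margins. For $A,B\subseteq[n]$, the quantity
$$M(A\times B)-M(A^c\times B^c)=M(A\times[n])-M([n]\times B^c)\tag{2}$$
depends only on the margins.

## 2 Norms of the HS-Jacobians of the projector over flow polyhedra

Let $(V,E)$ be a simple graph with $N$ vertices, oriented arbitrarily. Let $\mathcal B$ be its incidence matrix, so that $(\mathcal B^Tx)_{uv}=x_u-x_v$. We call $\mathcal B^Tx$ the gradient of the potential $x$. The elements of $\mathrm{Null}(\mathcal B)$ are called circulations. Consider a nonempty polyhedron
$$D=\{f\in\mathbb R^E\mid \mathcal Bf=d,\ f\ge0\}.$$
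The optimality conditions for the projection read
$$f=\Pi_D(z)\iff f\in D\ \text{ and }\ f=(z+\mathcal B^Tx)_+\ \text{ for some }x.\tag{3}$$
The Birkhoff polytope arises from $K_{n,n}$, oriented from rows to columns. In that case gradients have the form $x_i-y_j$, and circulations are matrices with zero margins.

For $\Gamma\subseteq E$, let $P_\Gamma$ be the orthogonal projector onto the circulations supported in $\Gamma$. Call $\Gamma$ *admissible* if it is the support of a point of $D$. The HS-Jacobian of $\Pi_D$ at $z'$ is $P_\Gamma$ with $\Gamma=\operatorname{supp}\Pi_D(z')$. By [11, Proposition 1 and Theorem 1], every $z$ has a neighborhood in which this matrix satisfies
$$\Pi_D(z')-\Pi_D(z)=P_\Gamma(z'-z).\tag{4}$$

Given $h\in\mathbb R^E$, there is a gradient $g=\mathcal B^Tx$ such that
$$P_\Gamma h=h-g\ \text{ on }\Gamma,\qquad P_\Gamma h=0\ \text{ off }\Gamma,\tag{5}$$
and $x$ may be chosen to depend linearly on $h$.

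**Proposition 1.** *The Lipschitz constant of $\Pi_D$ from $\ell_p$ to $\ell_q$ is the maximum of $\|P_\Gamma\|_{p\to q}$ over the admissible sets $\Gamma$. In particular, $L_n(p,q)=L_n(q',p')$.*

*Proof.* The curve $\tau\mapsto\Pi_D(z+\tau h)$ is Lipschitz. By (4), its derivative, wherever it exists, is $P_\Gamma h$ for some admissible $\Gamma$. Integration gives the upper bound.

Conversely, let $f\in D$ have support $\Gamma$ and put $z=f-\mathbf 1_{E\setminus\Gamma}$. By (3) and (5), $\Pi_D(z+h)=f+P_\Gamma h$ for all small $h$. The last assertion holds because $P_\Gamma$ is symmetric. ∎

Our estimates start from one identity. With $x$ and $g$ as in (5), let $J_e$ be the open interval between the potentials of the two ends of $e$. Its length is $|g_e|$. If $t$ is not a value of $x$, the gradient of $\mathbf 1_{\{v\mid x_v>t\}}$ equals $\operatorname{sgn}(g_e)\mathbf 1_{J_e}(t)$ on $e$. This gradient is orthogonal to $P_\Gamma h$. Hence, for all but finitely many $t$,
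$$\sum_{e\in\Gamma}|g_e|\mathbf 1_{J_e}(t)=\sum_{e\in\Gamma}\operatorname{sgn}(g_e)\,h_e\,\mathbf 1_{J_e}(t).\tag{6}$$

**Theorem 1.** *For every $\Gamma\subseteq E$,*
$$\|P_\Gamma\|_{\infty\to3}\le2|\Gamma|^{1/3}+(N/2)^{2/3}.$$
*In particular, (1) holds.*

*Proof.* Let $\|h\|_\infty\le1$ and put $\phi_e=(|g_e|-1)_+\mathbf 1_{J_e}$. By (6),
$$\sum_{e\in\Gamma}\phi_e(t)\le\sum_{e\in\Gamma}(1-|g_e|)_+\mathbf 1_{J_e}(t).$$
Give each vertex $v$ the weight $(1-|x_v-t|)_+$, and let $\omega(t)$ be the total weight. Then $\int\omega=N$.

For $a,b\ge0$ we have $(1-a-b)_+\le(1-a)_+(1-b)_+$. Thus an edge crossing the level $t$ contributes to the right-hand side at most the product of the weights of its ends. As the graph is simple, the right-hand side is at most the weight above $t$ times the weight below $t$, and so at most $\omega(t)^2/4$.

The triangle inequality for the integral of the Euclidean vector $(\sqrt{\phi_e})_{e\in\Gamma}$ now gives
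$$\sum_{e\in\Gamma}(|g_e|-1)_+\,g_e^2=\sum_{e\in\Gamma}\Big(\int\sqrt{\phi_e}\Big)^2\le\Big(\int\Big(\sum_{e\in\Gamma}\phi_e\Big)^{1/2}\Big)^2\le\frac{N^2}4 .$$
Hence $\sum_{e\in\Gamma}(|g_e|-1)_+^3\le N^2/4$. Since $|(P_\Gamma h)_e|\le2+(|g_e|-1)_+$ on $\Gamma$, the bound follows. For (1), use Proposition 1 with $N=2n$ and $|\Gamma|\le n^2$. ∎

Next we look at a single column of $P_\Gamma$. Let $h=\mathbf 1_{e_0}$ with $e_0\in\Gamma$, and put $R=g_{e_0}$. Orthogonality gives $R=\sum_{e\in\Gamma}g_e^2$. Since $h$ is not a circulation, $0<R\le1$. Using (6), we obtain
$$\sum_{e\in\Gamma\setminus e_0}|g_e|\mathbf 1_{J_e}=(1-R)\mathbf 1_{J_{e_0}},\qquad\sum_{e\in\Gamma\setminus e_0}g_e^2=R(1-R),\tag{7}$$
where the first identity holds outside a finite set.

**Theorem 2.** *The maximum of $\|P_\Gamma\|_{\infty\to\infty}=\|P_\Gamma\|_{1\to1}$ over all simple graphs with $N$ vertices is $(1+o(1))(N^2/6)^{1/3}$.*

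*Proof.* Put $K=\lceil(6N)^{1/3}\rceil$, so that $K^2/6\sim(N^2/6)^{1/3}$.

For the upper bound, take $h=\mathbf 1_{e_0}$. Number the vertices in nondecreasing order of potential, and let $\Delta_e$ be the absolute difference of the numbers at the ends of $e$. The gradient of this numbering is orthogonal to $P_\Gamma h$, so
$$\sum_{e\in\Gamma\setminus e_0}|g_e|\Delta_e=(1-R)\Delta_{e_0}\le(1-R)N.$$
Each level is crossed by at most $k$ edges with $\Delta_e=k$. By (7), all the intervals $J_e$ lie in $J_{e_0}$. Integrating over $J_{e_0}$, we get
$$\sum_{e\in\Gamma\setminus e_0}|g_e|\Big(1-\frac{\Delta_e}K\Big)_+\le R\sum_{k=1}^Kk\Big(1-\frac kK\Big)\le\frac{RK^2}6 .$$
Therefore $\|P_\Gamma h\|_1\le1+(1-R)N/K+RK^2/6\le1+K^2/6$.

For the lower bound, take the vertices $0,\dots,N-1$, with $N$ large. Define the edge set $\Gamma$ and a circulation $f$ as follows.

- For $1\le u<v\le N-2$ with $v-u\le K$, the edge $(u,v)$ carries $v-u$.
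- For $1\le v\le K$, the edges $(0,v)$ and $(N-1-v,N-1)$ each carry $v+(v+1)+\dots+K$.
- The edge $e_0=(N-1,0)$ carries $\sigma=\sum_{k\le K}k^2\sim2N$.

Subtracting from $f$ the gradient of $x_v=-v$ leaves $(\sigma+N-1)\mathbf 1_{e_0}+\eta$, where $\eta$ is supported on $2K$ edges and $\|\eta\|_\infty\le K^2$. Thus
$$f=(\sigma+N-1)P_\Gamma\mathbf 1_{e_0}+P_\Gamma\eta .$$
Here $\|f\|_1\ge(1-o(1))NK^2/2$, while $\|P_\Gamma\eta\|_1\le|\Gamma|^{1/2}\|\eta\|_2=O(K^{9/2})=o(NK^2)$. It follows that $\|P_\Gamma\mathbf 1_{e_0}\|_1\ge(1-o(1))K^2/6$. ∎

**Remark 1.** The competitive ratio of electrical routing for congestion is the $\ell_1$ operator norm of the projector onto gradients [9, 10]. This differs from $\|P_E\|_{1\to1}$ by at most $1$. Theorem 2 therefore determines its worst value on simple graphs asymptotically.

## 3 Sharp Lipschitz constants of $\Pi(\cdot)$

From now on $\Gamma\subseteq[n]\times[n]$. The graphs used in Theorem 2 are far from bipartite, and the leading coefficient for $\mathfrak B_n$ turns out to be smaller. For $1\le r\le2$, put
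$$\alpha=\frac{2r-1}{3r},\qquad s=\frac1{1-\alpha},\qquad c_\alpha=\alpha^\alpha(1-\alpha)^{1-\alpha}=\max_{0\le t\le1}t^\alpha(1-t)^{1-\alpha}.\tag{8}$$
Note that $\frac13\le\alpha\le\frac12$ and $1/r=2-3\alpha$.

### 3.1 Upper bounds

The following lemma is where the bipartite structure enters.

**Lemma 1.** *Let $F\subseteq A\times B$, where $A$ and $B$ are finite, and let $g_{ij}=x_i-y_j$. Suppose that $\sum_{e\in F}|g_e|\mathbf 1_{J_e}(t)\le I$ for all but finitely many $t$. Then*
$$\Big(\sum_{e\in F}|g_e|\Big)^3\le4\,|A|\,|B|\,I\sum_{e\in F}g_e^2 .$$

*Proof.* Discard the edges with $g_e=0$. Let $\chi_e$ equal $1$ on $J_e$, $\frac12$ at its endpoints, and $0$ elsewhere. Averaging left and right limits shows that
$$\sum_{e\in F}|g_e|\chi_e(t)\le I\quad\text{for every }t.\tag{9}$$

Group the edges $(i,j)$ according to the column $j$ and the sign of $g_{ij}$. This gives at most $2|B|$ nonempty groups $S$. Put $m_S=\sum_{e\in S}|g_e|$.

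Let $e$ and $e'=(i',j)$ belong to the same group. Then $\chi_e(x_{i'})$ is $1$, $\frac12$ or $0$ according as $|g_{e'}|$ is less than, equal to or greater than $|g_e|$. Distinct edges of a group have distinct rows, so
$$\sum_{e\in S}|g_e|\sum_{i\in A}\chi_e(x_i)\ge\frac12\sum_{e,e'\in S}\max\{|g_e|,|g_{e'}|\}\ge\frac12|S|\,m_S .$$
Summing over the groups and using (9), we get $\sum_S|S|m_S\le2|A|I$. The Cauchy–Schwarz inequality gives $\sum_Sm_S^2/|S|\le\sum_{e\in F}g_e^2$. Finally, by Hölder's inequality,
$$\Big(\sum_Sm_S\Big)^3\le\Big(\sum_S1\Big)\Big(\sum_S|S|m_S\Big)\Big(\sum_S\frac{m_S^2}{|S|}\Big),$$
and the result follows. ∎

**Proposition 2.** *Let $\Gamma\subseteq[n]\times[n]$.*

*(a) We have $\|P_\Gamma\|_{1\to1}\le\frac13(4n)^{2/3}+1$.*

*(b) If $1\le r<2$ and $H$ has at most $k$ nonzero entries, then*
$$\|P_\Gamma H\|_r\le c_\alpha(2n)^{2-4\alpha}\|H\|_s+5k\|H\|_1 .$$

*Proof.* (a) By (7) and Lemma 1,
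$$\|P_\Gamma\mathbf 1_{e_0}\|_1\le1-R+\big(4n^2R(1-R)^2\big)^{1/3}.$$
It remains to note that $R(1-R)^2\le4/27$.

(b) Apply (5) with $h=H$, and put $\Gamma_0=\Gamma\cap\operatorname{supp}H$. By (6), for all but finitely many $t$,
$$\sum_{e\in\Gamma\setminus\Gamma_0}|g_e|\mathbf 1_{J_e}(t)\le I(t):=\sum_{e\in\Gamma_0}(|H_e|-|g_e|)_+\mathbf 1_{J_e}(t)\le\|H\|_1.\tag{10}$$
Mark the potentials of the ends of the edges in $\Gamma_0$. There are at most $2k$ marks.

The edges of $\Gamma_0$ contribute at most $k\|H\|_2\le k\|H\|_1$ to $\|P_\Gamma H\|_1$. As in (9), the other edges whose closed intervals contain a given mark contribute at most $2\|H\|_1$. Together these edges account for the term $5k\|H\|_1$.

Let $F$ consist of the remaining edges of $\Gamma$ with $g_e\ne0$. By (10), each of them has both ends in one open interval between consecutive marks. For the $\nu$th such interval, let $\ell_\nu$ be its length, $I_\nu$ the value of $I$ on it, $N_\nu$ the number of vertices in it, and $F_\nu$ the set of edges of $F$ in it. Integration of (10) and Lemma 1 give
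$$\sum_{F_\nu}g_e^2\le I_\nu\ell_\nu,\qquad\Big(\sum_{F_\nu}|g_e|\Big)^3\le N_\nu^2I_\nu^2\ell_\nu .$$
Put $u=(1-\alpha)/\alpha\ge1$. Then
$$\sum_{F_\nu}|g_e|^r\le\Big(\sum_{F_\nu}|g_e|\Big)^{2-r}\Big(\sum_{F_\nu}g_e^2\Big)^{r-1}\le N_\nu^{1-\alpha r}\,(I_\nu^u\ell_\nu)^{\alpha r}.$$
Since $\sum_\nu N_\nu\le2n$, Hölder's inequality yields
$$\Big(\sum_F|g_e|^r\Big)^{1/r}\le(2n)^{2-4\alpha}\,\|I\|_{L^u}^{1/s}.$$
By Minkowski's inequality and (8),
$$\|I\|_{L^u}\le\sum_{e\in\Gamma_0}\Big[(|H_e|-|g_e|)_+^{1-\alpha}|g_e|^\alpha\Big]^s\le c_\alpha^s\|H\|_s^s .$$
The last two estimates prove (b). ∎

### 3.2 Extremal matrices

Lemma 1 is nearly tight for a long chain of complete bipartite graphs of equal size. Closing such a chain with a single edge produces the support of a doubly stochastic matrix. Let $E_{11}$ denote the matrix unit at position $(1,1)$.

**Proposition 3.** *For $1\le r\le2$ and all large $n$, there is an admissible $\Gamma$ such that, uniformly in $r$,*
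$$\|P_\Gamma E_{11}\|_r\ge\big(1-O(n^{-1/3})\big)\,c_\alpha(2n)^{2-4\alpha}.$$

*Proof.* Put $\rho=\alpha/(1-\alpha)\in[\frac12,1]$, $w=\lceil(2n/\rho)^{1/3}\rceil$ and $k=\lfloor(n-1)/w\rfloor$. Choose disjoint sets $C_0=\{1\},C_1,\dots,C_k\subseteq[n]$ with $|C_1|=\dots=|C_k|=w$, and set $C_{k+1}=C_0$. With $b_\nu=\mathbf 1_{C_\nu}/|C_\nu|$, define
$$U=\sum_{\nu=0}^kb_\nu(b_\nu-b_{\nu+1})^T .$$
This matrix has zero margins. It consists of $2k+2$ constant blocks, each with sum $\pm1$, and
$$\|U\|_r^r=1+2w^{1-r}+(2k-1)w^{2-2r}.\tag{11}$$

Let $X$ equal $1/|C_\nu|$ on each $C_\nu\times C_\nu$, $1$ at the remaining diagonal positions, and $0$ elsewhere. Then $X-\tau U\in\mathfrak B_n$ for $0\le\tau\le1$. Let $\Gamma$ be the support of $X-\frac12U$.

Suppose that $W$ is supported in $\Gamma$ and has zero margins. Summing over the rows and the columns of each $C_\nu$ in turn gives
$$W(C_\nu\times C_\nu)=-W(C_\nu\times C_{\nu+1})=W_{11}\quad\text{for all }\nu .$$
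Hence
$$\langle U,W\rangle=\|U\|_2^2\,W_{11},\qquad\langle\operatorname{sgn}U,W\rangle=\|U\|_1W_{11}.\tag{12}$$
The first identity shows that $P_\Gamma E_{11}=U/\|U\|_2^2$. Since $(2k-1)/w^2=\rho\,(1+O(n^{-1/3}))$, formula (11) gives
$$\frac{\|U\|_r}{\|U\|_2^2}\ge\big(1-O(n^{-1/3})\big)\frac{\rho^{1/r}w^{4/r-2}}{1+\rho}\ge\big(1-O(n^{-1/3})\big)\frac{\rho^\alpha}{1+\rho}(2n)^{2-4\alpha}.$$
Finally, $\rho^\alpha/(1+\rho)=c_\alpha$. ∎

### 3.3 The main theorem

Define
$$\gamma(p,q)=\max\Big\{0,\ \ \frac2q-\frac2p,\ \ \frac23\Big(1-\frac2p\Big),\ \ \frac23\Big(\frac2q-1\Big)\Big\}.$$

**Theorem 3.**

*(a) There is an absolute constant $c>0$ such that, for all $n\ge2$ and $1\le p,q\le\infty$,*
$$c\,n^{\gamma(p,q)}\le L_n(p,q)\le6\,n^{\gamma(p,q)}.$$

*(b) Fix $2<p\le\infty$, put $\alpha=\frac13(1+\frac1p)$, and fix $q>1/\alpha$. Then*
$$L_n(p,q)=L_n(q',p')=(1+o(1))\,\alpha^\alpha(1-\alpha)^{1-\alpha}\,(2n)^{\frac23(1-\frac2p)}.$$
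*This covers every pair of equal exponents other than $(2,2)$.*

*(c) In the maximum norm,*
$$\tfrac13(4n)^{2/3}-O(n^{1/3})\le L_n(\infty,\infty)\le\tfrac13(4n)^{2/3}+1 .$$

*Proof.* (a) Both $L_n$ and $\gamma$ are invariant under $(p,q)\mapsto(q',p')$. If $p\le2\le q$, then $L_n(p,q)\le1$. For the upper bound we may therefore assume $p\ge2$.

Put $\theta=1-2/p$ and $\alpha=\frac\theta3+\frac{1-\theta}2=\frac13(1+\frac1p)$. On complex matrices, $\|P_\Gamma\|_{2\to2}\le1$. Theorem 1, applied to real and imaginary parts, gives $\|P_\Gamma\|_{\infty\to3}\le6n^{2/3}$. By the Riesz–Thorin theorem,
$$L_n(p,1/\alpha)\le6n^{2\theta/3}=6n^{2-4\alpha}.\tag{13}$$
The same bound holds for all $q\ge1/\alpha$. For $q<1/\alpha$, Hölder's inequality costs a factor $n^{2/q-2\alpha}$ and gives $6n^{2/q-2/p}$.

For the lower bound, let $\Gamma=[n]\times[n]$. Let $v$ have $k$ entries equal to $1$, $k$ entries equal to $-1$, and zeros elsewhere. Then $P_\Gamma$ fixes $vv^T$, so $L_n(p,q)\ge(2k)^{2/q-2/p}$. The choices $k=1$ and $k=\lfloor n/2\rfloor$ give
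$$L_n(p,q)\ge\tfrac14\max\{1,n^{2/q-2/p}\}.$$
This handles the first two terms of $\gamma$, and also all bounded $n$. The fourth term matters only for $q\le2$, where it follows from Proposition 3 with $r=q$. The third follows by duality.

(b) Take $r=p'$ in (8). This gives the stated value of $\alpha$, and $q'<s<2$. Proposition 3 yields the lower bound for $L_n(q',r)$.

For the upper bound, let $\|H\|_{q'}=1$ and $0<\varepsilon<1$. Write $H=H^1+H^2$, where $H^1$ keeps the entries of modulus greater than $\varepsilon$. There are at most $\varepsilon^{-2}$ such entries, and
$$\|H^1\|_1\le\varepsilon^{-2},\qquad\|H^1\|_s\le1,\qquad\|H^2\|_s\le\varepsilon^{1-q'/s}.$$
Apply Proposition 2(b) to $H^1$. To $H^2$ apply the dual form of (13), namely $L_n(s,r)\le6n^{2-4\alpha}$. We obtain
$$L_n(q',r)\le c_\alpha(2n)^{2-4\alpha}+5\varepsilon^{-4}+6\varepsilon^{1-q'/s}n^{2-4\alpha}.$$
Divide by $(2n)^{2-4\alpha}$, let $n\to\infty$, and then let $\varepsilon\to0$.

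(c) Since $L_n(\infty,\infty)=L_n(1,1)$, this follows from Proposition 2(a) and Proposition 3 with $r=1$. ∎

**Remark 2.** The magnification in (c) persists until an entry has crossed the whole interval $[0,1]$. Take $X,U,\Gamma$ from Proposition 3 with $r=1$, and put $\kappa=\|U\|_1/\|U\|_2^2$. By (12), $\kappa^{-1}\operatorname{sgn}U-U$ coincides on $\Gamma$ with a gradient $x_i-y_j$. Choose $M\ge\max|x_i-y_j|$. Then (3) gives
$$\Pi\big(X-M\mathbf 1_{\Gamma^c}-\tau\kappa^{-1}\operatorname{sgn}U\big)=X-\tau U,\qquad0\le\tau\le1,$$
and the $(1,1)$ entry of this matrix is $1-\tau$. Consequently, uniformly in $\delta>0$,
$$\sup_{\|G-G'\|_\infty\le\delta}\|\Pi(G)-\Pi(G')\|_\infty=\big(1+O(n^{-1/3})\big)\min\big\{1,\tfrac13(4n)^{2/3}\delta\big\}.$$

**Remark 3.** For $q>3$, part (b) shows that $n^{-2/q}L_n(\infty,q)\to\infty$. Thus the exponent $3$ in (1) cannot be increased. The bounds behind (c) are also close at practical sizes. For $n=32000$, the largest dimension tested in [11], formula (11) with $w=50$ and Proposition 2(a) give $825<L_n(\infty,\infty)<848$.

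## 4 Perturbations of doubly stochastic matrices

The projector is often applied to a noisy copy $G$ of a doubly stochastic matrix $X$. The relevant constant is then
$$\Lambda_n:=\sup\Big\{\frac{\|\Pi(G)-X\|_\infty}{\|G-X\|_\infty}\ \Big|\ X\in\mathfrak B_n,\ G\ne X\Big\}.$$
The example in Remark 2 uses negative entries to suppress the edges outside $\Gamma$. Without them the loss is far smaller, although it is still unbounded.

**Theorem 4.** *We have*
$$\frac9{8\ln4}\ln n-O(\ln\ln n)\le\Lambda_n\le\ln n+5 .$$
*In particular, $\Lambda_n\ge0.81\ln n$ for all large $n$.*

*Proof. Upper bound.* Let $\delta=\|G-X\|_\infty$ and $\Delta=\Pi(G)-X$. By (3), after a shift of $x$, we may write $\Pi(G)_{ij}=(G_{ij}-\delta+x_i-y_j)_+$. It follows that
$$x_i-y_j-2\delta\le\Delta_{ij}\le(x_i-y_j)_+ .\tag{14}$$
Put $t_0=\min_jy_j$ and $t_1=\max_ix_i$. For $t_0<t<t_1$, define
$$A=\{i\mid x_i>t\},\quad B=\{j\mid y_j<t\},\quad u(t)=\sum_i(x_i-t)_+,\quad v(t)=\sum_j(t-y_j)_+ .$$
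By (2) and (14), $\Delta(A\times B)=\Delta(A^c\times B^c)\le0$. The left inequality in (14) then gives
$$\frac{u}{|A|}+\frac{v}{|B|}\le2\delta .$$
Hence $u,v\le2\delta n$ and, outside a finite set,
$$\frac{d}{dt}\ln\frac vu=\frac{|B|}v+\frac{|A|}u\ge\frac2\delta .$$
If $t_1-t_0>\delta$, integrate over $[t_0+\delta/2,\,t_1-\delta/2]$, on which $u,v\ge\delta/2$. In all cases we obtain $t_1-t_0\le\delta(1+\ln4n)$. By (14), this bounds the positive entries of $\Delta$.

If $\Delta_{ij}<0$, then row $i$ and column $j$ each contain a positive entry of $\Delta$. So $x_i>t_0$ and $y_j<t_1$ by (14), and $\Delta_{ij}\ge t_0-t_1-2\delta$. Thus $\|\Delta\|_\infty\le\delta(3+\ln4n)\le\delta(\ln n+5)$.

*Lower bound.* Let $n$ be large, $w=\lceil(\ln n)^4\rceil$ and $m=\lfloor\log_4(n/w)\rfloor$. For $0\le k\le m$, let $v_k\in\mathbb R^n$ be the indicator of $[4^kw]$. With indices in $\{0,\dots,m\}$, define
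$$Y=\sum_{k+l=m}v_kv_l^T-\sum_{k+l=m-1}v_kv_l^T,\qquad\Delta=\sum_{k+l=m-1}\big(v_k-\tfrac14v_{k+1}\big)\big(v_l-\tfrac14v_{l+1}\big)^T .$$
The matrix $Y$ is the indicator of the union of the rectangles in its first sum. The matrix $\Delta$ has zero margins and equals $9m/16$ on $[w]\times[w]$.

Expanding the products shows that $Z=Y+\Delta$ is a combination of
$$v_0v_m^T,\quad v_1v_m^T,\quad v_1v_{m-1}^T,\quad v_2v_{m-1}^T,\quad\dots,\quad v_mv_0^T$$
with coefficients $\beta_0,\dots,\beta_{2m}\in\{\frac1{16},\frac12,\frac34\}$. Denote their supports by $A_\nu\times B_\nu$. The sets $A_\nu$ increase with $\nu$, and the sets $B_\nu$ decrease. Put
$$x_i=\sum_{\nu:\,i\in A_\nu}\beta_\nu,\qquad y_j=\sum_{\nu:\,j\notin B_\nu}\beta_\nu .$$
Both sums run over final segments of $\{0,\dots,2m\}$, so $Z_{ij}=(x_i-y_j)_+$. Let $F$ be the support of $Z$. It contains the supports of $Y$ and $\Delta$.

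Let $\Gamma$ consist of $F$ and all pairs $(i,i)$ and $(i,i+1)$, with indices modulo $n$. Each $(i,j)\in\Gamma$ with $i\ne j$ lies in a permutation supported in $\Gamma$, namely the cycle $i\to j\to j+1\to\dots\to i$ with all other points fixed. Averaging these permutations and the identity gives $X\in\mathfrak B_n$ with support $\Gamma$. For $\delta>0$, set
$$G=X+\delta\big(\tfrac12\mathbf 1\mathbf 1^T-Y\big),\qquad G'=G+\delta W,$$
where $W_{ij}=y_j-x_i$ on $\Gamma\setminus F$ and $W_{ij}=0$ elsewhere. Then $\|G-X\|_\infty=\delta/2$.

The number $G'_{ij}+\delta(x_i-y_j-\frac12)$ equals $X_{ij}+\delta\Delta_{ij}$ on $\Gamma$ and is nonpositive off $\Gamma$. By (3), $\Pi(G')=X+\delta\Delta$ for small $\delta$.

It remains to compare the two projections. Let $T=(\Pi(G)-\Pi(G'))/\delta$. Nonexpansiveness gives
$$\|T\|_2\le\|W\|_2\le(2m+1)\sqrt{2n}.$$
For small $\delta$, both projections are positive on $F$, and $G=G'$ there. By (3), $T$ has the form $\xi_i+\zeta_j$ on $F$. The alternating sum of the means of $T$ over $A_0\times B_0,\dots,A_{2m}\times B_{2m}$ therefore telescopes to its mean over $[w]\times[w]$.

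Each of these $2m+1$ rectangles has at least $4^mw^2\ge nw/4$ entries. By the Cauchy–Schwarz inequality, the mean of $T$ over $[w]\times[w]$ has modulus at most $(2m+1)^2\sqrt{8/w}=O(1)$. Hence some entry of $\Pi(G)-X=\delta(\Delta+T)$ is at least $\delta(9m/16-O(1))$. This gives $\Lambda_n\ge9m/8-O(1)$, as required. ∎

## 5 A stable replacement for the projector

Theorem 3 does not say whether the factor $n^{2/3}$ is caused by the polytope or by the choice of the nearest point. We show here that it is caused by the latter. As in the rounding procedure of Altschuler, Weed and Rigollet [1], we first pass to a substochastic matrix and then restore the margins. Their procedure uses scaling and a rank one correction. We use thresholding and a correction of least norm.

> **Algorithm TC: a thresholding and completion method.**
>
> Given $G\in\mathbb R^{n\times n}$, perform the following steps.
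>
> **Step 1.** Solve the linear program $\delta=\min\{\|G-X\|_\infty\mid X\in\mathfrak B_n\}$.
>
> **Step 2.** Set $Y_{ij}=(G_{ij}-3\delta)_+$.
>
> **Step 3.** Compute $Z=\operatorname{argmin}\{\|Z\|_2\mid Z\ge0,\ Y+Z\in\mathfrak B_n\}$ and return $\mathcal R(G)=Y+Z$.

**Theorem 5.** *The map $\mathcal R:\mathbb R^{n\times n}\to\mathfrak B_n$ is well defined and fixes every point of $\mathfrak B_n$. For all $G$ and $G'$,*
$$\|\mathcal R(G)-\mathcal R(G')\|_\infty\le(24\ln n+60)\,\|G-G'\|_\infty .$$

*Proof.* Let $X$ attain the minimum in Step 1, and put $Z^0=X-Y$. Then
$$0\le Z^0_{ij}\le4\delta\ \text{ for all }i,j,\qquad Z^0_{ij}\ge2\delta\ \text{ whenever }Y_{ij}>0.\tag{15}$$
So $Z^0$ is feasible in Step 3, and it has the same margins as $Z$. If $G\in\mathfrak B_n$, then $\delta=0$, $Y=G$ and $Z=0$.

Step 3 projects the zero matrix onto a flow polyhedron, so $Z_{ij}=(x_i-y_j)_+$ by (3). These conditions also show that the graph of the single-valued map $G\mapsto(\delta,Y,Z)$ is a finite union of polyhedra. Along a line segment the map is therefore continuous and piecewise affine.

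It suffices to bound the derivative at an interior point of an affine piece, assuming $\|\dot G\|_\infty\le1$. Near such a point the supports of $Y$ and $Z$ are constant. If $\delta=0$ at the point, then $\delta$ vanishes on the piece and $\mathcal R(G)=G$ there. Assume $\delta>0$. Since $|\dot\delta|\le1$, we have $\|\dot Y\|_\infty\le4$, and (15) gives
$$|\dot Y_{ij}|\le\frac2\delta Z^0_{ij}.\tag{16}$$
The matrix $\dot Z$ has the margins of $-\dot Y$. It vanishes off $F=\operatorname{supp}Z$ and has the form $\xi_i+\zeta_j$ on $F$.

Order the rows by nonincreasing $x_i$ and the columns by nondecreasing $y_j$. Then $Z$ is nonincreasing in each index. Write $\bar\xi_a$ for the mean of $\xi_1,\dots,\xi_a$, and define $\bar\zeta_b$ likewise.

Suppose that row $a$ of $Z$ has exactly $b\ge1$ positive entries. Then $S=[a]\times[b]$ lies in $F$, and $S^\circ=[a]^c\times[b]^c$ is disjoint from $F$. By (2) and (15),
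$$0\le Z(S)=Z^0(S)-Z^0(S^\circ),\qquad Z^0(S)\le4\delta ab .$$
So $Z(S)$ and $Z^0(S^\circ)$ are also at most $4\delta ab$. Using (2) again, together with (16), we get
$$|\dot Z(S)|=|\dot Y(S)-\dot Y(S^\circ)|\le16ab,$$
that is, $|\bar\xi_a+\bar\zeta_b|\le16$.

By monotonicity, the $a$th row sum of $Z$, and hence of $Z^0$, is at most $Z(S)/a\le4\delta b$. By (16), the $a$th row sum of $\dot Z$ has modulus at most $8b$. Therefore
$$|\xi_a+\bar\zeta_b|\le8,\qquad|\xi_a-\bar\xi_a|\le24.\tag{17}$$
For $a\ge2$ we have $\bar\xi_a-\bar\xi_{a-1}=(\xi_a-\bar\xi_a)/(a-1)$. Hence any two of the means $\bar\xi_a$ indexed by nonzero rows of $Z$ differ by at most $24(1+\ln n)$.

Now let $(i,j)\in F$, and let $a$ be the number of positive entries in column $j$ of $Z$. The first estimate in (17), with rows and columns interchanged, gives $|\bar\xi_a+\zeta_j|\le8$. Thus
$$|\dot Z_{ij}|\le|\xi_i-\bar\xi_i|+|\bar\xi_i-\bar\xi_a|+|\bar\xi_a+\zeta_j|\le24\ln n+56 .$$
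Adding $\|\dot Y\|_\infty\le4$ completes the proof. ∎

## 6 Conclusion

We have used the explicit form of the HS-Jacobian to determine the entrywise sensitivity of the projector over the Birkhoff polytope. The order of the Lipschitz constant is obtained for every pair of entrywise $\ell_p$ norms, and in the maximum norm the constant is asymptotic to $\frac13(4n)^{2/3}$. The loss is logarithmic at doubly stochastic matrices, and Algorithm TC achieves a logarithmic bound everywhere. We have not determined the leading coefficient of $\Lambda_n$, for which our bounds are $0.81$ and $1$. It also remains open whether some retraction onto $\mathfrak B_n$ has a Lipschitz constant in the maximum norm that is bounded independently of $n$.
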